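\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large An elementary proof of sufficient $L^1$-optimality conditions
for circular restricted three-body problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Chen's sufficient conditions for
$L^1$-minimization with fixed final time in the circular restricted three-body
problem. The result concerns a normal bang-bang extremal whose switching
function has only simple interior zeros and whose primer vector does not vanish
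on burn arcs. Two no-fold conditions on its Jacobi fields, together with a
second-order condition on the target submanifold, imply strict strong-local
optimality. The usual field of extremals is replaced by one explicit function: a
quadratic polynomial in the state, corrected by the squared positive part of a
signed switching function. Taylor's formula shows that this function satisfies
the Hamilton--Jacobi inequality, and quadratic growth of the cost follows. It is
also observed that the first no-fold condition, as originally printed, always
fails on the first arc. The proof makes no use of this fact. It covers a
one-parameter family of conditions which contains the original ones and can be
satisfied.
\end{abstract}

\section{Introduction}

Low-thrust transfers in the Earth--Moon system are commonly designed in the
circular restricted three-body problem (CRTBP), where saving fuel means
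minimizing the $L^1$-norm of the thrust. Shooting methods such as that of
Ref.~\cite{CDG} produce extremals made of burn arcs and coast arcs, and a
second-order test is needed to certify that they are local minima. For a fixed
final time and a target submanifold, such a test is the main result of Chen in
Ref.~\cite[Theorem~2]{Chen}: a normal bang-bang extremal with regular switchings
is a strict strong-local optimum if it satisfies two no-fold conditions and an
endpoint condition of the classical type found in Ref.~\cite{Wood}.

Chen's proof adds an analysis of the extremals ending on the target to the
fixed-endpoint theory of Chen, Caillau and Chitour in Ref.~\cite{CCC}, which is
related to Refs.~\cite{NS,ASZ}. In that theory one builds a field of broken
extremals, inverts its projection on each arc and glues the pieces. One then
proves that the Poincar\'e--Cartan form is exact, and approximates each
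competitor by curves transverse to the switching surfaces. Recently, Agrachev
and Motta treated general piecewise regular extremals with fixed endpoints in
Ref.~\cite{AM}, using a field with corners and Clarke's inverse function
theorem. A second route is that of Osmolovskii and Lempio in
Refs.~\cite{OL1,OL2}. There a Riccati equation with jumps shows that the second
variation is positive, and optimality is then supplied by the general theory of
quadratic conditions, see Ref.~\cite{MO}.

The proof below needs neither a field of extremals nor a theory of the second
variation. It uses only matrix algebra, Taylor's formula and the continuous
dependence of solutions of differential equations on their data. Competitors are
treated directly, however often they switch. Fixed and variable final points are
handled together, and strictness needs no separate argument.

Several ingredients are known. Inserting a quadratic function with a Riccati
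matrix into the Hamilton--Jacobi inequality is a classical method, see Zeidan in
Refs.~\cite{Z1,Z2}. The rank-one jump of that matrix appears in
Refs.~\cite{NS,OL1,OL2}, the determinant identity~(\ref{EQ:ratio}) corresponds
to Lemma~7 of Ref.~\cite{CCC}, and tilting the initial Jacobi data is standard,
see Ref.~\cite[Chapter~21]{AS}. What we need of these is proved here. A quadratic
function alone does not work near a switching time, because the switching
function can take the wrong sign there. The step that we have not seen elsewhere
is the correction in Eq.~(\ref{EQ:V}). It splits the rank-one jump according to
\[
\xi^2=\max\{\xi,0\}^2+\max\{-\xi,0\}^2 ,
\]
and each half compensates for the wrong sign on one side of the switching time.

One feature of the original statement must be pointed out. The determinant that
Ref.~\cite{Chen} requires to be nonzero vanishes identically on the first arc
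(cf. Proposition~\ref{PR:first}), so the theorem is vacuous if read literally.
We do not exploit this. We start the Jacobi fields from $(\eps I,I)$ and give one
proof for all $\eps\ge0$. The case $\eps=0$ is Chen's statement, and for
$\eps>0$ the hypotheses can be met.

Sects.~\ref{SE:def} and~\ref{SE:nec} fix the problem and the extremal.
Sect.~\ref{SE:suf} contains the whole proof. The next two sections are
complements: Sect.~\ref{SE:impl} shows how the original Jacobi fields can still
be used in spite of their initial degeneracy, and Sect.~\ref{SE:ex} gives an
example.

\section{Definitions and notations}\label{SE:def}

All vectors, including adjoint vectors and gradients, are columns. The Euclidean
norm is $|\cdot|$, and $\succ$, $\succeq$ denote the order of symmetric
matrices.

\subsection{Dynamics}

In the rotating frame the primaries lie at $r_1=(-\mu,0,0)^T$ and
$r_2=(1-\mu,0,0)^T$. With $e=(0,0,1)^T$, put
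\[
\Omega(r)=\frac12|e\times r|^2+\frac{1-\mu}{|r-r_1|}+\frac{\mu}{|r-r_2|}.
\]
The state $x=(r,v,m)\in\mathbb{R}^n$, $n=7$, collects position, velocity and
mass. It is confined to the set $\mathcal X$ where the spacecraft is outside both
primaries and $m$ is at least the dry mass $m_c>0$. The control is
$(\rho,\omega)\in[0,1]\times\mathbb S^2$, and
\begin{equation}\label{EQ:sys}
\dot x=f_0(x)+\rho f_1(x,\omega),\quad
f_0=\begin{pmatrix}v\\ \nabla\Omega(r)-2e\times v\\0\end{pmatrix},\quad
f_1=\tau_{max}\begin{pmatrix}0\\ \omega/m\\-\beta\end{pmatrix},
\end{equation}
with constants $\tau_{max}>0$ and $\beta\ge0$. Everything below also applies to
the constant mass model, where $\beta=0$, $x=(r,v)$ and $n=6$.

\subsection{$L^1$-minimization problem}

Fix $x_0\in\mathcal X$, $t_f>0$ and a target
$\mathcal M=\{x\in\mathcal X\mid\phi(x)=0\}$. Here
$\phi:\mathcal X\to\mathbb R^l$ is of class $C^2$, has rank $l$ on $\mathcal M$,
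and $0<l\le n$. A solution of Eq.~(\ref{EQ:sys}) in $\mathcal X$ with a
measurable control is \emph{admissible} if $x(0)=x_0$ and $x(t_f)\in\mathcal M$.
The cost to be minimized is $\int_0^{t_f}\rho\,dt$.

\section{Necessary conditions}\label{SE:nec}

For $p=(p_r,p_v,p_m)$, where $p_v$ is the primer vector, let
\[
H_0=p\cdot f_0(x),\qquad
H_1=\max_{\omega}\,p\cdot f_1(x,\omega)-1
   =\tau_{max}\Big(\frac{|p_v|}{m}-\beta p_m\Big)-1 .
\]
The maximized Hamiltonian of the normal maximum principle is
$H=\max\{H_0,H_0+H_1\}$. Thus every control value satisfies
\begin{equation}\label{EQ:max}
p\cdot\big(f_0(x)+\rho f_1(x,\omega)\big)\le\rho+H(x,p).
\end{equation}

We fix a normal bang-bang extremal $\bar z=(\bar x,\bar p)$ with $\bar x$
admissible. Its switching times are $t_1<\dots<t_k$, and $t_0=0$, $t_{k+1}=t_f$.
An \emph{arc} is a closed interval $[t_i,t_{i+1}]$; functions that jump take
their one-sided limits at its ends. On a burn arc $\bar\rho=1$ and
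$H_1(\bar z)\ge0$, and on a coast arc $\bar\rho=0$ and $H_1(\bar z)\le0$. On each
arc we set
\[
K=H_0+\bar\rho H_1,\qquad G=(1-2\bar\rho)H_1 ,
\]
so that
\begin{equation}\label{EQ:KG}
H=\max\{K,K+G\},\qquad G(\bar z)=-|H_1(\bar z)|.
\end{equation}
Being an extremal, $\bar z$ satisfies
\begin{equation}\label{EQ:ham}
\dot{\bar x}=K_p(\bar z),\qquad \dot{\bar p}=-K_x(\bar z),\qquad
\bar p\cdot\dot{\bar x}-\bar\rho=K(\bar z),
\end{equation}
and the transversality condition
$\bar p(t_f)=\nabla(\nu\cdot\phi)(\bar x(t_f))$ for some $\nu\in\mathbb R^l$.

\section{Sufficient optimality conditions for bang-bang extremals}\label{SE:suf}

\begin{definition}
The trajectory $\bar x$ is a strict strong-local optimum if, for some $R>0$,
every admissible $x\not\equiv\bar x$ with $\max_t|x(t)-\bar x(t)|\le R$ has a
strictly larger cost than $\bar x$.
\end{definition}

\subsection{Jacobi fields and the three conditions}

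\begin{assumption}\label{AS}
The zeros of $H_1(\bar z(\cdot))$ on $[0,t_f]$ are the switching times
$t_1,\dots,t_k\in(0,t_f)$, and its time derivative $H_{01}=\{H_0,H_1\}$ is
nonzero at each of them. On burn arcs, $\bar p_v\neq0$.
\end{assumption}

This is the regular switching assumption of Ref.~\cite{Chen}, with two tacit
conventions of that paper written out. The absence of other zeros is used there
to keep the number of switchings locally constant. The condition $\bar p_v\ne0$,
which is automatic if $\beta=0$, is needed there for the Hamiltonian to be
differentiable. It makes $K$ smooth near each arc of $\bar z$, and $G$ smooth near
each switching point.

Along $\bar z$ let $A=\partial K_p/\partial x$, $B=K_{pp}$ and $C=K_{xx}$. Since
$K$ is convex in $p$, we have $B\succeq0$. At a switching time $t_i$ we suppress
the index $i$, mark one-sided limits by the subscripts $\pm$, and write
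\[
a=|H_{01}(\bar z(t_i))|>0,\qquad b=\nabla_pH_1(\bar z(t_i)),\qquad
c=\nabla_xH_1(\bar z(t_i)).
\]
Given $\eps\ge0$, define $n\times n$ matrices $X(t)$, $P(t)$ by
\begin{gather}
\dot X=AX+BP,\qquad \dot P=-CX-A^TP,\qquad X(0)=\eps I,\quad P(0)=I,
\label{EQ:jac}\\
\begin{pmatrix}X_+\\P_+\end{pmatrix}=\begin{pmatrix}X_-\\P_-\end{pmatrix}
+\frac1a\begin{pmatrix}b\\-c\end{pmatrix}\big(c^TX_-+b^TP_-\big).
\label{EQ:jump}
\end{gather}
For $\eps=0$ these are the matrices $\partial x/\partial p_0$ and
$\partial p/\partial p_0$ of Ref.~\cite[Sect.~5]{Chen}. Indeed, the switching
time has the differential $dt_i=-(c^TX_-+b^TP_-)/H_{01}$, and $\dot{\bar z}$
jumps by $\operatorname{sgn}(H_{01})(b,-c)$, which gives Eq.~(\ref{EQ:jump}).
Put $\delta=\det X$ and $D=\nabla^2(\nu\cdot\phi)(\bar x(t_f))$.

\begin{condition}\label{C1}
$\delta(t)\ne0$ for all $t\in(0,t_f]$ other than the switching times.
\end{condition}

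\begin{condition}\label{C2}
$\delta(t_i-)\,\delta(t_i+)>0$ for $i=1,\dots,k$.
\end{condition}

\begin{condition}\label{C3}
$\zeta^T\big(P(t_f)X(t_f)^{-1}-D\big)\zeta>0$ for all nonzero
$\zeta\in T_{\bar x(t_f)}\mathcal M$.
\end{condition}

For the rest of this section, Assumption~\ref{AS} holds and
Conditions~\ref{C1}--\ref{C3} are satisfied for one value $\eps\ge0$.

\subsection{The Riccati matrix}

We first restate the conditions in terms of $PX^{-1}$, with a small margin
$\eta$.

\begin{lemma}\label{LE:ric}
There are $\eta>0$ and a symmetric matrix $S(t)$, smooth on each arc, with the
following properties.
\begin{description}
\item{$1)$} On each arc,
\begin{equation}\label{EQ:ric}
\dot S+C+A^TS+SA+SBS=-\eta I.
\end{equation}
\item{$2)$} At a switching time let $g_\pm=c+S_\pm b$ and
$d_\pm=a-2\eta\mp g_\pm\cdot b$. Then $d_\pm>0$, and there is a vector $w$ with
\begin{equation}\label{EQ:w}
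S_+=S_--ww^T,\qquad g_\pm=\sqrt{d_\pm}\;w .
\end{equation}
\item{$3)$} $S(t_f)-D$ is positive definite on $T_{\bar x(t_f)}\mathcal M$.
\end{description}
\end{lemma}

\begin{proof}
In Eqs.~(\ref{EQ:jac}--\ref{EQ:jump}) replace $C$ by $C+\eta I$, $\eps$ by
$\eps+\eta$, and each $a$ by $a'=a-2\eta>0$. In this proof $(X,P)$ is the
solution of the perturbed system.

If $\Lambda$ is a symmetric solution of Eq.~(\ref{EQ:ric}) and $Z=P-\Lambda X$,
then $\dot X=(A+B\Lambda)X+BZ$ and $\dot Z=-(A+B\Lambda)^TZ$. Hence
\begin{equation}\label{EQ:mono}
\frac{d}{dt}\,Z^TX=Z^TBZ\succeq0 .
\end{equation}
The solution with $\Lambda(0)=0$ exists on an interval $[0,s]$, where
$s\in(0,t_1)$ is independent of $\eta\in[0,1]$. On this interval
$Z^TX\succeq(\eps+\eta)I$, so $X$ is invertible for $\eta>0$. On $[s,t_f]$ the
unperturbed determinant is bounded away from zero by Conditions~\ref{C1}
and~\ref{C2}. By continuous dependence we can therefore fix $\eta>0$ such that
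$X$ is invertible on all arcs and Conditions~\ref{C2} and~\ref{C3} still hold.

The matrix $S=PX^{-1}$ satisfies $1)$ and $3)$. It is symmetric at $t=0$, and
Eq.~(\ref{EQ:ric}) preserves symmetry. At a switching time with $S_-$ symmetric,
Eq.~(\ref{EQ:jump}) reads
\[
X_+=(I+bg_-^T/a')X_-,\qquad P_+=(S_--cg_-^T/a')X_- .
\]
Consequently
\begin{equation}\label{EQ:ratio}
\det X_+/\det X_-=1+g_-\cdot b/a'=d_-/a',
\end{equation}
and $d_->0$ by Condition~\ref{C2}. Let $w=g_-/\sqrt{d_-}$. Multiplying out gives
\[
(S_--ww^T)(I+bg_-^T/a')=S_-+(S_-b-g_-)g_-^T/a'=S_--cg_-^T/a' .
\]
So $S_+=S_--ww^T$, which is again symmetric. It follows that
$g_+=(a'/d_-)g_-$ and $d_+=(a')^2/d_->0$, whence $g_+=\sqrt{d_+}\,w$.
\end{proof}

\subsection{An explicit verification function}

Write $y=x-\bar x(t)$. We work in the tube $|y|\le R$, and decrease $R$ finitely
many times. Over each arc define
\[
W(t,x)=\int_0^t\bar\rho+\bar p(t)\cdot y+\frac12\,y^TS(t)y,\qquad
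\sigma(t,x)=G\big(x,W_x(t,x)\big).
\]
The function $\sigma$ is continuous over each arc, and
$\sigma(t,\bar x(t))=-|H_1(\bar z(t))|$. For small $R$, the set $\{\sigma\ge0\}$
therefore lies in arbitrarily small neighborhoods of the switching points
$(t_i,\bar x(t_i))$. In these neighborhoods $\sigma$ is smooth on either side of
$t_i$. With $\psi(s)=\frac12\max\{s,0\}^2$, set
\begin{equation}\label{EQ:V}
V=W+\kappa\,\psi(\sigma),\qquad
\kappa=\begin{cases}-1/(d_-+\eta)&\text{just before }t_i,\\
\phantom{-}1/(d_++\eta)&\text{just after }t_i.\end{cases}
\end{equation}
Away from the switching points $\psi(\sigma)=0$ and $V=W$. In particular this is
so at $t=0$ and $t=t_f$. Since $\psi$ is $C^1$, the function $V$ is $C^1$ over
each arc. At $(t_i\pm,\bar x(t_i))$ the chain rule gives
\begin{equation}\label{EQ:sigma}
\sigma=0,\qquad \sigma_x=(1-2\bar\rho_\pm)g_\pm,\qquad
\sigma_x\cdot G_p=g_\pm\cdot b,\qquad \sigma_t+\sigma_x\cdot K_p=\mp a ,
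\end{equation}
the last quantity being the one-sided derivative of $-|H_1(\bar z(t))|$.

\begin{lemma}\label{LE:HJ}
If $R$ is small, then $V_t+H(x,V_x)\le-\frac\eta4|y|^2$ over each arc.
\end{lemma}

\begin{proof}
We have $W_x=\bar p+Sy$ and, by Eq.~(\ref{EQ:ham}),
\[
W_t=-K(\bar z)-K_x(\bar z)\cdot y-K_p(\bar z)\cdot Sy+\tfrac12y^T\dot Sy .
\]
Expanding $K(\bar x+y,\bar p+Sy)$ to second order and using Eq.~(\ref{EQ:ric}),
we get
\[
E:=W_t+K(x,W_x)=-\tfrac\eta2|y|^2+O(|y|^3)\le-\tfrac\eta4|y|^2 .
\]
Where $\sigma\le0$, the functions $V$ and $W$ have the same first derivatives,
and $V_t+H(x,V_x)=E$ by Eq.~(\ref{EQ:KG}).

Where $\sigma>0$, we have $V_t=W_t+\kappa\sigma\sigma_t$ and
$V_x=W_x+\kappa\sigma\sigma_x$. For $\theta\in\{0,1\}$, a first-order expansion
in $p$ at $(x,W_x)$ yields
\[
V_t+(K+\theta G)(x,V_x)=E+\sigma\Big\{\theta+\kappa\big(\sigma_t+\sigma_x\cdot K_p
+\theta\,\sigma_x\cdot G_p\big)+O(\sigma)\Big\}.
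\]
As $(t,x)\to(t_i\pm,\bar x(t_i))$, Eq.~(\ref{EQ:sigma}) shows that the expression
in braces tends to
\[
\theta-\frac{a\mp\theta\,g_\pm\cdot b}{d_\pm+\eta}=
\begin{cases}-a/(d_\pm+\eta),&\theta=0,\\-\eta/(d_\pm+\eta),&\theta=1.\end{cases}
\]
It is thus negative throughout $\{\sigma>0\}$ when $R$ is small. Taking the
maximum over $\theta$ gives $V_t+H(x,V_x)\le E$.
\end{proof}

\begin{lemma}\label{LE:jump}
If $R$ is small, there is a constant $L$ such that
$V(t_i+,x)-V(t_i-,x)\le L|y|^4$ for $i=1,\dots,k$.
\end{lemma}

\begin{proof}
Let $\xi=(1-2\bar\rho_+)\,w\cdot y$ and $\sigma_\pm=\sigma(t_i\pm,x)$. By
Eqs.~(\ref{EQ:w}) and~(\ref{EQ:sigma}), there is a constant $N\ge0$ with
$\sigma_\pm\le\pm\sqrt{d_\pm}\,\xi+N|y|^2$. The Cauchy--Schwarz inequality then
gives
\[
\psi(\sigma_\pm)\le\frac12\Big(\sqrt{d_\pm}\max\{\pm\xi,0\}+N|y|^2\Big)^2
\le(d_\pm+\eta)\Big(\psi(\pm\xi)+\frac{N^2}{2\eta}|y|^4\Big).
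\]
The jump of $W$ is $-\xi^2/2$ by Eq.~(\ref{EQ:w}), and
$\psi(\xi)+\psi(-\xi)=\xi^2/2$. Therefore
\[
V(t_i+,x)-V(t_i-,x)=-\frac{\xi^2}2+\frac{\psi(\sigma_+)}{d_++\eta}
+\frac{\psi(\sigma_-)}{d_-+\eta}\le\frac{N^2}{\eta}|y|^4 .\qedhere
\]
\end{proof}

\subsection{Sufficient conditions for $l\le n$}

\begin{theorem}\label{TH}
Let $(\bar x,\bar p)$ be a normal bang-bang extremal as in Sect.~\ref{SE:nec}
satisfying Assumption~\ref{AS}, and let Conditions~\ref{C1}--\ref{C3} hold for
some $\eps\ge0$. Then there are $\gamma,R>0$ such that every admissible
trajectory with $\max_t|x(t)-\bar x(t)|\le R$ satisfies
\[
\int_0^{t_f}\rho\,dt\ \ge\ \int_0^{t_f}\bar\rho\,dt
+\gamma\int_0^{t_f}|x-\bar x|^2dt .
\]
In particular, $\bar x$ is a strict strong-local optimum.
\end{theorem}

\begin{proof}
Let $y(t)=x(t)-\bar x(t)$. The function $V(t,x(t))$ is Lipschitz on each arc. By
Eq.~(\ref{EQ:max}) and Lemma~\ref{LE:HJ}, its derivative is at most
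$\rho-\frac\eta4|y|^2$ almost everywhere. Integrating, and using $V(0,x_0)=0$ and
Lemma~\ref{LE:jump}, we find
\begin{equation}\label{EQ:cost}
\int_0^{t_f}\rho\,dt\ge W(t_f,x(t_f))+\frac\eta4\int_0^{t_f}|y|^2dt
-L\sum_{i=1}^k|y(t_i)|^4 .
\end{equation}
The controls are bounded, so $|\dot y|\le F$ in the tube for some constant $F$.
As $y(0)=0$,
\[
|y(t_i)|^4\le4F\int_0^{t_f}|y|^3dt\le4FR\int_0^{t_f}|y|^2dt .
\]
For small $R$, the last two terms of Eq.~(\ref{EQ:cost}) together are thus at
least $\frac\eta8\int_0^{t_f}|y|^2dt$.

It remains to bound the first term. For $x=\bar x(t_f)+y\in\mathcal M$,
transversality gives
$0=\nu\cdot\phi(x)=\bar p(t_f)\cdot y+\frac12y^TDy+o(|y|^2)$. Hence
\[
W(t_f,x)-\int_0^{t_f}\bar\rho\,dt=\frac12\,y^T\big(S(t_f)-D\big)y+o(|y|^2).
\]
As $x\to\bar x(t_f)$ in $\mathcal M$, every limit point of $y/|y|$ is a unit
vector of $T_{\bar x(t_f)}\mathcal M$. By Lemma~\ref{LE:ric}, the right-hand side
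is then nonnegative for small $R$. The theorem follows with $\gamma=\eta/8$.
\end{proof}

With $\eps=0$ and $l<n$, this contains Theorem~2 of Ref.~\cite{Chen}. For $l=n$,
Condition~\ref{C3} is empty and we obtain the fixed-endpoint result.

\section{Implementation of the sufficient optimality conditions}\label{SE:impl}

To apply Theorem~\ref{TH}, one integrates Eqs.~(\ref{EQ:jac}--\ref{EQ:jump}) for
a single value of $\eps$. This section concerns the choice of that value, which
we now display as a subscript.

\begin{proposition}\label{PR:first}
On the first arc, $X_0(t)\bar p(0)=0$. Hence Condition~\ref{C1} fails for
$\eps=0$.
\end{proposition}

\begin{proof}
The function $K+\bar\rho$ is positively homogeneous of degree one in $p$. So
$(\bar x,\lambda\bar p)$ solves Hamilton's equations for $K$ whenever
$\lambda>0$. Differentiating at $\lambda=1$ shows that $(0,\bar p)$ solves the
linearized equations. By uniqueness it equals $(X_0\bar p(0),P_0\bar p(0))$ on
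the first arc.
\end{proof}

One should therefore take $\eps>0$. Alternatively, one can keep the matrices
$X_0$, $P_0$ of Ref.~\cite{Chen} and allow the rank of $X_0$ to build up over the
first arcs. The hypotheses of the next proposition do this, and they are formally
weaker than Conditions~\ref{C1}--\ref{C3} with $\eps=0$. Piecewise constant
kernels are a familiar tool for linear Hamiltonian systems, see Ref.~\cite{KH},
and persistent kernel directions are also discounted in the definition of
conjugate times in Ref.~\cite{AM}.

\begin{proposition}\label{PR:rank}
Under Assumption~\ref{AS}, suppose that
\begin{description}
\item{$1)$} $\rank X_0$ is constant on each $(t_i,t_{i+1}]$, the left limit being
used at $t_{i+1}$;
\item{$2)$} at each switching time, either $\delta_0(t_i-)\delta_0(t_i+)>0$ or
$\rank X_0(t_i+)>\rank X_0(t_i-)$;
\item{$3)$} $\delta_0(t_f)\neq0$, and Condition~\ref{C3} holds for $\eps=0$.
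\end{description}
Then Conditions~\ref{C1}--\ref{C3} hold for all small $\eps>0$, so the conclusion
of Theorem~\ref{TH} holds.
\end{proposition}

\begin{proof}
Direct substitution shows that the left-hand side of
\begin{equation}\label{EQ:wr}
X_\eps^TP_{\eps'}-P_\eps^TX_{\eps'}=(\eps-\eps')I
\end{equation}
is conserved by Eqs.~(\ref{EQ:jac}) and~(\ref{EQ:jump}). The identity holds at
$t=0$, hence at all times. Wherever $X_\eps$ is invertible, it implies that
$S_\eps=P_\eps X_\eps^{-1}$ is symmetric and that
\begin{equation}\label{EQ:dec}
\partial_\eps S_\eps=-X_\eps^{-T}X_\eps^{-1}\prec0 .
\end{equation}

By linearity $X_\eps=X_0+\eps Y$ for some matrix $Y(t)$. Let $\Pi(t)$ be the
orthogonal projector onto $\ker X_0(t)$. Eq.~(\ref{EQ:wr}) gives
$\Pi P_0^TX_\eps=\eps\Pi$ for all $\eps$, so $\Pi P_0^T(X_0+Y\Pi)=\Pi$. A vector
$q$ annihilated by $X_0+Y\Pi$ thus satisfies $\Pi q=0$, then $X_0q=0$, and so
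$q=0$. From the factorization
\[
X_\eps=\big(X_0+Y\Pi+\eps Y(I-\Pi)\big)(I-\Pi+\eps\Pi)
\]
we obtain, uniformly in $t$,
\begin{equation}\label{EQ:asy}
\delta_\eps=\eps^{\,n-\rank X_0}\big(\det(X_0+Y\Pi)+O(\eps)\big),\qquad
\det(X_0+Y\Pi)\ne0 .
\end{equation}

We now proceed arc by arc. Suppose that $X_\eps(t_i+)$ is invertible for
$0<\eps\le\eps_0$, as is the case for $i=0$. Let $\Lambda=S_{\eps_0}$. It solves
Eq.~(\ref{EQ:ric}) with $\eta=0$ on some interval $[t_i,s]$ with
$t_i<s<t_{i+1}$. For $0<\eps<\eps_0$, the matrix
$Z^TX_\eps=X_\eps^T(S_\eps-\Lambda)X_\eps$ is positive definite at $t_i+$ by
Eq.~(\ref{EQ:dec}). By Eq.~(\ref{EQ:mono}), $X_\eps$ is then invertible on
$[t_i,s]$. On $[s,t_{i+1}]$ the projector $\Pi$ is continuous by $1)$, so
Eq.~(\ref{EQ:asy}) makes $X_\eps$ invertible there for all small $\eps>0$.

If $t_{i+1}$ is a switching time, Eq.~(\ref{EQ:ratio}) with $\eta=0$ gives
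\[
\frac{\delta_\eps(t_{i+1}+)}{\delta_\eps(t_{i+1}-)}
=1+\frac{c\cdot b+b^TS_\eps(t_{i+1}-)b}{a}.
\]
In the first case of $2)$, this ratio has a positive limit as
$\eps\downarrow0$. In the second case, its modulus tends to infinity by
Eq.~(\ref{EQ:asy}), while the ratio is bounded below by Eq.~(\ref{EQ:dec}). In
both cases it is positive for small $\eps$. This completes the induction and
proves Conditions~\ref{C1} and~\ref{C2}. Condition~\ref{C3} follows from $3)$ by
continuity.
\end{proof}

\section{An example with one switching}\label{SE:ex}

We check that the hypotheses of Theorem~\ref{TH} can be met. Choose $(x,p)$ with
$x$ interior to $\mathcal X$, $p_v\ne0$, $H_1=0$ and $H_{01}\ne0$. This is
possible because $H_1$ does not depend on $p_r$, whereas
$H_{01}=-\tau_{max}\,p_v\cdot p_r/(m|p_v|)$. Consider the extremal that passes
through this point at $t_1=h$, and let $t_f=2h$ and $x_0=\bar x(0)$.

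Since $b\neq0$, we can fix $\eps>0$ with $a+c\cdot b+|b|^2/\eps>0$. As $h\to0$,
the determinant $\delta_\eps$ tends uniformly to $\eps^n$ on the first arc and to
$\eps^n(a+c\cdot b+|b|^2/\eps)/a$ on the second. So Conditions~\ref{C1}
and~\ref{C2} hold for small $h$. As the target, take the sphere defined by
\[
\phi(x)=\bar p(t_f)\cdot(x-\bar x(t_f))-\alpha|x-\bar x(t_f)|^2 .
\]
Then $\nu=1$ and $D=-2\alpha I$, so Condition~\ref{C3} holds for large $\alpha$.

\section{Conclusions}

For a normal bang-bang extremal satisfying Assumption~\ref{AS}, the two no-fold
conditions and the endpoint condition produce a Riccati matrix with rank-one
jumps. Splitting each jump into two half-squares turns this matrix into an
explicit verification function, and one integration gives strict strong-local
optimality with quadratic growth. The argument covers the theorem of
Ref.~\cite{Chen} as stated, as well as two versions that avoid its degeneracy on
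the first arc. We have not recomputed the Earth--Moon transfer of
Ref.~\cite{Chen} and make no claim about it.

\end{document}
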